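# Epidemic Control without a Convergence Time: Tight Regret Bounds for SIS Equilibrium Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a policymaker applies one of $K$ interventions on each of $T$ turns to an SIS epidemic on an unknown undirected network. It observes only a noisy reward, and it is compared with the best equilibrium that a fixed intervention can sustain. The known regret bound for this equilibrium bandit problem grows with a convergence time $\tau_c$, which must be supplied to the algorithm and is unbounded over networks. We determine, up to universal constants, what can be guaranteed with no information about the network. If $\tau$ is the mean recovery time of the disease, $\sigma$ is the noise level and $H=T/(K\tau)\ge16$, the minimax regret is

$$\Theta\left(\min\left\{T,\ \sigma\sqrt{KT}+K\tau\,\frac{\log^2H}{\log\log H}\right\}\right).$$

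The lower bound holds even when all suboptimality gaps are constant. The matching algorithm uses only a one-sided convergence bound. We also show that regret is linear on directed networks, and we give an eleven-node counterexample to the contraction inequality previously used for this model.

## 1 Introduction

An epidemic responds slowly to a change of policy. After schools close or masks are introduced, the number of infections may take months to settle. A policymaker who compares interventions by trying them pays for this delay at every trial.

Chandak, Bistritz and Bambos [1] formalized this difficulty as *equilibrium bandits*. They assume that every action contracts the state toward its equilibrium by a factor $e^{-1/\tau_c}$ per turn, with $\tau_c$ known. For fixed gaps, their UECB algorithm has regret $O(\log T+\tau_c\log\tau_c+\tau_c\log\log T)$. Their leading application is the networked Susceptible-Infectious-Susceptible (SIS) model.

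In that application, $\tau_c$ depends on the contact network and the infection levels, which the policymaker does not know. It diverges as a community approaches the epidemic threshold. Moreover, the inequality used in [1] to bound it is false (Proposition 1). The recovery time $\tau$, in contrast, is a property of the disease and can be measured clinically. We ask how well one can do knowing $\tau$ and nothing about the network.

Our upper bound rests on an asymmetry. Infections can stay below their equilibrium level for arbitrarily long, but any excess above it decays at a rate common to all undirected networks. Hence a bad action can look good indefinitely, while a good action cannot look bad for long. This suffices for low regret, even when the best action cannot be identified.

Our lower bound shows that the resulting guarantee is optimal. Near the threshold, an advantage of order $\tau/\ell$ can stay hidden for $\ell$ plays. Every good algorithm must therefore revisit most actions on about $\log H/\log\log H$ time scales. We construct a population in which each revisit causes an outbreak of total cost about $\tau\log H$, however the actions are interleaved.

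### 1.1 Related Work

The closest work is [1]. Its lower bound, $\Omega(\log(T)/\Delta+\tau_c\Delta\log(1/\Delta))$ for gap $\Delta$, uses dynamics that are not epidemics, and its transient term is $O(\tau_c)$. We know of no earlier minimax characterization of regret for the SIS problem. Online switching control [2] relies on exponential stability. Hira et al. [3] study Markovian bandits with hidden states and prove lower bounds for learners that rarely switch.

Lajmanovich and Yorke [4] proved global stability of the networked SIS model. Persoons, Sensi, Prasse and Van Mieghem [5] studied its convergence time. They separated decay from growth and observed that growth from a small seed can be arbitrarily slow. They also conjectured that, at or below the threshold, the prevalence is at most $1/(1+t)$ on every graph. Persoons and Van Mieghem [6] recently presented a proof, which reformulates an AI-generated argument. Lemma 1 is the form of this bound that we need, for weighted networks on either side of the threshold. We prove it for completeness and do not claim the $1/(1+t)$ law as new.

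Testing an algorithm on a ladder of time scales is a standard idea in batched bandits and bandits with limited switching [7, 8]. There, $O(K\log\log T)$ switches suffice for near-optimal regret [8, 9]. Here more switches are forced, and their cost must come from the dynamics. Abandoning a choice when its rewards fall short of an optimistic prediction appears in [10, 11], and our noise allowance is in the spirit of MOSS [12]. The new ingredients are the accounting across epochs in Lemma 3 and the constructions in Lemmas 5 and 6.

## 2 Problem Formulation

A population has $M$ nodes, and $z_i\in[0,1]$ is the infected fraction of node $i$. The recovery rate is $\gamma=1/\tau$, where $\tau\ge1$. Each action $a\in\{1,\dots,K\}$ has a nonnegative matrix $B_a$, equal to $\beta_aA_a/\gamma$ in the notation of [1]. While $a$ is in force,

$$\tau\dot z_i=(1-z_i)(B_az)_i-z_i. \tag{1}$$

The initial state is an arbitrary point of $(0,1]^M$. On turn $t$, the state is $z_t$, and the agent chooses $a_t$ and observes $y_t=x_t+\eta_t$, where $x_t=f(a_t;z_t)$. The state then follows (1) for one unit of time. The noise is i.i.d., centered and subgaussian with parameter $\sigma\ge0$. All our lower bounds use Gaussian noise of variance $\sigma^2$.

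**Assumption 1.** For every action $a$:

(a) The matrix $B_a$ is symmetric.

(b) The function $f(a;\cdot):[0,1]^M\to[0,1]$ is nonincreasing in each coordinate and is 1-Lipschitz for the norm $\|z\|=\frac1M\sum_i|z_i|$.

Part (a) is also assumed in [1]. Part (b) says that infections are never beneficial and that harm is measured per capita. After normalization, it covers the operational and linear health costs used in [1].

We use the following theorem of [4]. On a connected component of $B_a$ with spectral radius at most 1, every solution of (1) tends to zero. On any other component, every nonzero solution tends to a unique strictly positive equilibrium. Together these limits define the equilibrium $z_a^*$. Put $x_a^*=f(a;z_a^*)$ and $x^*=\max_ax_a^*$. As in [1], the regret is

$$R(T)=\sum_{t=1}^T(x^*-y_t).$$

Let $R^*$ be the infimum, over randomized algorithms that know $K,T,\tau,\sigma$, of the supremum of $\mathbb E[R(T)]$ over all instances satisfying Assumption 1. The supremum includes all values of $M$. Define

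$$H=\max\left\{16,\frac{T}{K\tau}\right\},\qquad \Psi=\sigma\sqrt{KT}+K\tau\,\frac{\log^2H}{\log\log H}.$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $H_0$ is a sufficiently large universal constant.

**Theorem 1.** *For all $K\ge2$, $T\ge1$, $\tau\ge1$ and $\sigma\ge0$,*

$$c\min\{T,\Psi\}\le R^*\le C\min\{T,\Psi\}.$$

For fixed $K$ and $\tau$ and no noise, the minimax regret is thus $\Theta(\log^2T/\log\log T)$. An agent who is told the best action pays only $O(\log T)$, so the remaining factor is a cost of learning.

The difficulty does not depend on the reward function being unknown.

**Theorem 2.** *Suppose that $H\ge\max\{H_0,64K^2\}$ and $\sigma\ge\sqrt T\,e^{-\sqrt H}$. Then the lower bound of Theorem 1 holds even if the reward is the healthy fraction $f(a;z)=1-\|z\|$ and the agent knows $M$ and the initial state.*

## 3 OSEB Algorithm

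We now describe the One-Sided Equilibrium Bound (OSEB) algorithm. Assume $T\ge16K\tau$, since otherwise the trivial bound $T$ suffices. Set

$$N=\frac TK,\qquad b=2\tau\log H,\qquad \rho=\frac{\log H}{\log\log H},\qquad \varepsilon=\frac{\sigma\sqrt N+\rho b}{N}.$$

Then $\varepsilon T\le2\Psi$ and $\varepsilon\ge1/H$. The algorithm uses one fact about epidemics, proved in Lemma 1. If $a$ is played on $n$ consecutive turns, then from any state these turns satisfy

$$\sum x_t\ge n(x_a^*-\varepsilon)-b. \tag{2}$$

### 3.1 The Noiseless Case

This subsection gives the intuition. The formal analysis covers all $\sigma\ge0$.

If an epoch of length $n$ earns $S$, then (2) makes $(S+b)/n$ an upper bound on $x_a^*-\varepsilon$. We keep such an index for every action. We play the action with the largest index until that index can be lowered by about $\rho b/n$. Epoch lengths are not fixed in advance, since a dormant outbreak may erupt at any time.

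Each epoch can cost $b$, and there may be many epochs. However, suppose that an epoch of length $n$ is followed by one of length $n'\le\rho n$ for the same action, and that the action is later selected again. Its index has dropped by at least $b/n$ and is still optimistic. The earlier epoch therefore earned an extra $b$, which cancels its cost. Only epochs whose lengths grow by factors of $\rho$ remain to be paid for, and there are $O(\log H/\log\rho)$ of them.

### 3.2 The Noisy Case

With noise, we add an allowance to the index. It is chosen so that the same cancellation applies and no logarithm multiplies $\sigma\sqrt{KT}$.

> **Algorithm 1: OSEB**
>
> **Initialization:** $U_a=1$ for every $a$.
>
> **Repeat until turn $T$:**
>
> 1. Start an epoch with an action $a\in\arg\max_{a'}U_{a'}$.
> 2. Play $a$ once. Let $n$ be the length of the epoch so far and $S$ its total observed reward. Let $V$ be $N$ plus the number of plays of $a$ in all epochs so far. Compute
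> $$\widehat U=\frac{S+b+\varepsilon n^{1/4}V^{3/4}}{n}.$$
> 3. If $\widehat U\le U_a-4\varepsilon V/n$, set $U_a=\widehat U$ and end the epoch. Otherwise return to step 2.

## 4 Regret Analysis

We divide the proofs of both theorems into lemmas, which are proved in the appendix. Write $T_a$ for the total number of plays of $a$.

### 4.1 The Upper Bound

The first lemma bounds the excess infections on every undirected network.

**Lemma 1.** *If $B_a$ is symmetric, every solution of (1) in $[0,1]^M$ satisfies*

$$\frac1M\sum_i\big(z_i(t)-z_{a,i}^*\big)_+\le\frac{\tau}{\tau+t}\qquad(t\ge0).$$

*Consequently, (2) holds under Assumption 1.*

It follows that the largest index stays nearly optimistic.

**Lemma 2.** *There is a random variable $Z\ge0$ with $\mathbb E[Z]\le C\varepsilon$ such that OSEB always has $\max_aU_a\ge\theta:=x^*-\varepsilon-Z$.*

The next lemma carries out the cancellation of Section 3.1 on every sample path.

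**Lemma 3.** *If OSEB plays action $a$ for the last time on turn $t_a$, then*

$$\sum_{t:\,a_t=a}(\theta-y_t)\le17\varepsilon(N+T_a)+NZ+|\eta_{t_a}|.$$

### 4.2 The Lower Bound

Our hard instances consist of isolated communities, so their matrices are diagonal. Section 5.2 explains how to connect them. A node has *level* $\lambda\in[0,\frac12]$ under an action if its diagonal entry is $1/(1-\lambda)$. It then obeys

$$\tau\dot z=\frac{z(\lambda-z)}{1-\lambda} \tag{3}$$

and has equilibrium $\lambda$. Level 0 is the epidemic threshold. Nodes start at $\frac12$ unless stated otherwise.

Regret can be negative in this model, so we must first limit what switching can gain.

**Lemma 4.** *If a node starts at $z_1\in(0,\frac12]$ and has level $\lambda_t$ on turn $t$, then*

$$\sum_{t=1}^T(z_t-\lambda_t)\ge-\tau\log\frac1{2z_1}.$$

Next we make switching expensive. For each $\omega\in\{0,1\}^K$, introduce a *toll node* with level $\omega_a/2$ under action $a$. The average equilibrium of these nodes is $\frac14$ under every action. Their cumulative excess is

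$$Q=2^{-K}\sum_\omega\sum_{t=1}^T\left(z_{\omega,t}-\frac{\omega_{a_t}}2\right),$$

and $Q\ge0$ by Lemma 4. For $H\ge H_0$, define

$$\Gamma=\lceil\log^2H\rceil,\qquad J=\left\lfloor\frac{\log H}{4\log\Gamma}\right\rfloor,\qquad \ell_j=\lceil\tau\sqrt H\rceil\,\Gamma^{j-1}.$$

Then $J=\Theta(\log H/\log\log H)$ and $K\ell_{J+1}\le2K\tau H^{3/4}\le T$. For $1\le j\le J$, let $k_j$ count the actions played at least $\ell_j$ times during $I_j=(K\ell_j,K\ell_{j+1}]$.

**Lemma 5.** *If $H\ge H_0$, every action sequence satisfies*

$$Q\ge\frac{\tau\log H}{400}\sum_{j=1}^J(k_j-1).$$

To force large $k_j$, we hide an advantage for each action at each scale. Let $E_{a,j}$ be the event that $a$ is played fewer than $9\ell_j$ times in the first $K\ell_{j+1}$ turns. Write $\bar R=\sum_t(x^*-x_t)$. In a given instance, $\bar R$ depends only on the action sequence, and $\mathbb E[\bar R]=\mathbb E[R(T)]$.

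**Lemma 6.** *If $H\ge H_0$, there are instances $\nu_0$ and $\nu_{a,j}$, for $a\le K$ and $j\le J$, that satisfy Assumption 1 and have the following properties.*

*(a) In $\nu_0$, every action sequence has $\bar R\ge Q/2-20KJ\tau$.*

*(b) In $\nu_{a,j}$, every action sequence has $\bar R\ge\frac{\tau}{22\ell_j}(T-T_a)-20KJ\tau$.*

*(c) Every algorithm has $|\mathbb P_0(E_{a,j})-\mathbb P_{a,j}(E_{a,j})|\le\frac1{16}$.*

*Under the hypotheses of Theorem 2, the instances can share $M$, the initial state and the reward $1-\|z\|$.*

The last lemma handles the noise term and short horizons.

**Lemma 7.** *(a) $R^*\ge\frac18\min\{T,\sigma\sqrt{KT}\}$, already for one node that starts at $\frac12$ and has reward $1-z$.*

*(b) $R^*\ge\frac18\min\{T,\lfloor K\tau\rfloor\}$.*

## 5 Applications

### 5.1 Contraction in the SIS Model

Proposition 1 of [1] asserts that, above the threshold, a small Euler step of (1) from a positive state reduces the $\ell_1$ distance to equilibrium. This fails arbitrarily close to equilibrium.

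**Proposition 1.** *Let $A$ be the adjacency matrix of the star with ten leaves and let $\beta=\gamma/2$, so that $\beta\lambda_{\max}(A)>\gamma$. There are positive states arbitrarily close to the endemic equilibrium from which every Euler step with $\gamma\Delta t\le\frac12$ multiplies the $\ell_1$ distance to it by $1+2\gamma\Delta t$.*

The proof in [1] replaces each coordinate's deviation by the largest one, in a sum whose coefficients have both signs. This error concerns only the epidemic application, not the general analysis of UECB.

Changing the norm cannot give a contraction rate common to all networks. Linearizing (3) at its equilibrium shows that $\tau_c\ge\tau(1-\lambda)/\lambda$, which diverges as $\lambda\to0$.

### 5.2 Limits of Network-Independent Control

Large gaps do not improve Theorem 1, and both symmetry and monotonicity are needed.

**Proposition 2.** *(a) The lower bound of Theorem 1 holds over instances in which all actions but one have $x^*-x_a^*\ge\frac18$.*

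*(b) Without monotonicity of the reward, the minimax regret is at least $T/4$.*

*(c) Without symmetry of the matrices, the minimax regret is at least $T/4$, even for the reward $1-\|z\|$.*

In particular, one cannot substitute $\tau$ for $\tau_c$ in the bound of [1]. With $K$ fixed, $\sigma=1$, $T=K\tau^2$ and constant gaps, that substitution would give $O(\tau\log\tau)$. The true order is $\tau\log^2\tau/\log\log\tau$.

**Connected networks.** For $\sigma>0$, the lower bounds of Theorems 1 and 2 also hold on connected, loop-free networks that are above the threshold under every action. Replace each node by two identical nodes, joined by an edge with the weight of its loop. This preserves its trajectory. Then add weight $\zeta>0$ between all distinct nodes, which makes the spectral radius exceed 1.

Trajectories up to time $T$ are continuous in $\zeta$. So are the equilibria, since Lemma 1 makes them uniform limits of the solutions started from the all-ones vector. Our hard families are finite and their noise is Gaussian. Hence the expected regrets converge as $\zeta\to0$, uniformly over algorithms.

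**Discretization.** The same argument transfers these lower bounds to the Euler scheme of [1] with a small step, since that scheme has the same equilibria. The proof of (2) has additive slack greater than 1. Hence the upper bound also holds for that scheme once the step is small enough for the given instance and horizon.

## 6 Conclusions

We determined the minimax regret of SIS epidemic control on unknown undirected networks, up to universal constants. The recovery time is the only property of the dynamics that the agent needs. Transients cost $K\tau\log^2H/\log\log H$, and no algorithm improves this order.

We have not optimized the constants, and $H_0$ is large. The leading constant remains open, as does the case of exactly noiseless observations of the healthy fraction. It would also be useful to extend the results from the mean-field model to the stochastic SIS process.

## A Appendix

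### A.1 Proof of Lemma 1

Drop the subscript $a$ and rescale time so that $\tau=1$. The Jacobian of (1) has nonnegative off-diagonal entries on $[0,1]^M$. By Kamke's comparison theorem, the flow preserves the coordinatewise order. It therefore suffices to treat the initial state $z^*+\alpha(\mathbf 1-z^*)$ with $0<\alpha<1$, and then let $\alpha\uparrow1$. This solution satisfies $z_i^*\le z_i(t)<1$.

Put $s_i=1-z_i^*\in(0,1]$, $u=z-z^*$ and $w_i=u_i/s_i\in[0,1)$. The equilibrium equation reads $(Bz^*)_i=z_i^*/s_i$. We claim that

$$u^\top Bu\le\sum_i\frac{u_i^2}{s_i}=\sum_is_iw_i^2. \tag{4}$$

On a component where $z^*=0$, this holds because $B$ is symmetric with spectral radius at most 1. On a component where $z^*>0$, multiply

$$2u_iu_j\le u_i^2\frac{z_j^*}{z_i^*}+u_j^2\frac{z_i^*}{z_j^*}$$

by $B_{ij}/2$, sum over $i$ and $j$, and use symmetry and the equilibrium equation.

Since $1-z_i=s_i(1-w_i)$, dividing (1) by $1-z_i$ gives

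$$\frac{\dot w_i}{1-w_i}=(Bu)_i-\frac{w_i}{s_i(1-w_i)}.$$

Let $\phi(w)=-w-\log(1-w)$ and $\psi(w)=w^3/(1-w)$, so that $\phi'(w)=w/(1-w)$. By (4) and $s_i\le1$,

$$\frac d{dt}\sum_is_i\phi(w_i)=u^\top Bu-\sum_i\frac{w_i^2}{1-w_i}\le-\sum_is_i\psi(w_i).$$

Let $W$ equal $w_i$ with probability $s_i/M$, and equal 0 with the remaining probability. Define $v\in[0,1)$ by $\phi(v)=\mathbb E\,\phi(W)$. Then $v>0$, since the solution does not reach $z^*$ in finite time. The ratio $\psi'/\phi'=3w+w^2/(1-w)$ is increasing, so $\psi\circ\phi^{-1}$ is convex. Jensen's inequality yields

$$\phi'(v)\dot v\le-\mathbb E\,\psi(W)\le-\psi(v).$$

Thus $\dot v\le-v^2$, and $v(t)\le1/(1+t)$. Convexity of $\phi$ gives $\frac1M\sum_iu_i=\mathbb EW\le v$, which proves the first claim.

Now restore $\tau$. Assumption 1(b) gives $f(a;z)\ge x_a^*-\|(z-z_a^*)_+\|$. Over $n$ consecutive plays, the total shortfall from $nx_a^*$ is therefore at most

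$$\sum_{s=0}^{n-1}\frac\tau{\tau+s}\le1+\tau\log\left(1+\frac n\tau\right)\le1+\tau\log(1+H)+\frac nH.$$

The last step uses $1+n/\tau\le(1+H)(1+n/N)$. For $H\ge16$, the right side is less than $b-1+n\varepsilon$. This proves (2). ∎

### A.2 Proof of Lemma 2

Fix an optimal action. Let $\xi_1,\xi_2,\dots$ be the noise on its successive plays, extended to an infinite sequence by independent copies. This sequence is i.i.d., because each action is chosen before its noise is drawn. Define

$$Z=\sup_{0\le u<v}\frac1{v-u}\left(-\sum_{k=u+1}^v\xi_k-\varepsilon(v-u)^{1/4}(N+v)^{3/4}\right)_+.$$

The index of this action starts at $1\ge\theta$. By (2), every later value is also at least $\theta$.

To bound $\mathbb E[Z]$, take $m\in\{1,2,4,\dots\}$ and $k\ge1$. Consider the pairs with $m\le v-u<2m$ and $(k-1)m\le u<km$. They have $v\ge km$, and their windows lie in one block of $3m$ indices. Let $D$ be the largest absolute noise sum over a subinterval of this block.

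The maximal inequality

$$\mathbb P\Big(\max_{j\le n}|\xi_1+\dots+\xi_j|\ge s\Big)\le2e^{-s^2/(2n\sigma^2)}$$

and the bound $\sigma\le\varepsilon\sqrt N$ give $\mathbb E[D^9]\le C\varepsilon^9(Nm)^{9/2}$. Apply $(D-d)_+\le D^9/d^8$ with $d=\varepsilon m^{1/4}(N+km)^{3/4}$, and sum over $m$ and $k$:

$$\mathbb E[Z]\le C\varepsilon\sum_m\sum_{k\ge1}\frac{N^{9/2}m^{3/2}}{(N+km)^6}\le C\varepsilon\sum_m\frac{(m/N)^{1/2}}{(1+m/N)^5}\le C\varepsilon.$$

The second step uses $\sum_{k\ge1}(N+km)^{-6}\le2m^{-1}(N+m)^{-5}$. The last holds because $m$ ranges over powers of two. ∎

### A.3 Proof of Lemma 3

Number the epochs of $a$ as $1,\dots,q$. Let $U_i$ be its index at the start of epoch $i$. Let $n_i,S_i,V_i$ be the values at the end of that epoch, and put $p_i=n_i/V_i<1$. Since $a$ was selected for epoch $q$, Lemma 2 gives $U_q\ge\theta$.

For $i<q$, the update rule gives

$$S_i=n_iU_{i+1}-b-\varepsilon V_ip_i^{1/4},\qquad U_i-U_{i+1}\ge\frac{4\varepsilon}{p_i}. \tag{5}$$

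Put $G_i=n_i(U_{i+1}-U_q)\ge0$. Then

$$n_i\theta-S_i\le\left(\varepsilon V_ip_i^{1/4}-\frac{G_i}2\right)+\left(b-\frac{G_i}2\right). \tag{6}$$

By (5), $G_i\ge4\varepsilon V_ip_i/p_k$ whenever $i<k<q$.

For $r>1$, call an epoch $i<q$ *$r$-exposed* if $p_k>rp_i$ for every $k$ with $i<k<q$. From one $r$-exposed epoch to the next, $p_i$ grows by a factor greater than $r$.

**The first bracket.** If $i$ is not 2-exposed, then $G_i/2\ge\varepsilon V_i$, so the first bracket in (6) is nonpositive. The 2-exposed epochs contribute at most

$$\varepsilon V_q\sum_{j\ge0}2^{-j/4}\le7\varepsilon V_q.$$

**The second bracket.** If $i$ is not $\rho$-exposed, then $G_i/2\ge2\varepsilon N/\rho\ge b$, so the second bracket is nonpositive. For every $i<q$,

$$\frac{4\varepsilon}{p_i}\le U_1-U_q\le1+\varepsilon+Z.$$

Since $1/\varepsilon\le H$, this gives $1/p_i\le H(1+Z/\varepsilon)$. Also $\log\rho\ge\max\{1,\frac12\log\log H\}$. The number of $\rho$-exposed epochs is therefore at most

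$$1+\frac{\log H+\log(1+Z/\varepsilon)}{\log\rho}\le3\rho+\frac Z\varepsilon.$$

Each contributes at most $b$, for a total of at most $3\varepsilon N+NZ$.

**The last epoch.** Remove its final turn. If any turns remain, the stopping test failed after the last of them. Since $U_q\ge\theta$, the sum of $\theta-y_t$ over these turns is at most $b+5\varepsilon V_q\le6\varepsilon V_q$. The final turn contributes at most $1+|\eta_{t_a}|$.

Adding these bounds and using $V_q=N+T_a$ and $1\le\varepsilon N$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Put $h=\lambda/(1-\lambda)\in[0,1]$. By (3), $v=1/z$ solves $\dot v=\gamma(1+h-hv)$. Integrating over one turn gives

$$\frac{z_t}{z_{t+1}}=1+\kappa(\lambda_t)(z_t-\lambda_t),\qquad \kappa(\lambda)=(1+h)\int_0^\gamma e^{-hs}\,ds. \tag{7}$$

The probability density on $[0,\gamma]$ proportional to $e^{-hs}$ has mean at most $\gamma/2\le\frac12$. Hence

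$$\frac{d\kappa}{dh}=\int_0^\gamma\big(1-(1+h)s\big)e^{-hs}\,ds\ge0.$$

So $\kappa$ is nondecreasing on $[0,\frac12]$, and $\kappa\ge\kappa(0)=\gamma$.

The state $z_{t+1}$ lies between $z_t$ and $\lambda_t$, so it stays in $(0,\frac12]$. We obtain

$$z_t-\lambda_t\ge\frac{\log(z_t/z_{t+1})}{\kappa(\lambda_t)}\ge\int_{z_{t+1}}^{z_t}\frac{du}{u\,\kappa(u)}. \tag{8}$$

The first inequality follows from (7) and $\log s\le s-1$. For the second, a falling state has $\kappa(u)\ge\kappa(\lambda_t)$ on the range of integration. A rising state has the reverse inequality, and the orientation of the integral is also reversed.

Summing (8) over $t$ gives the lower bound

$$\int_{z_{T+1}}^{z_1}\frac{du}{u\,\kappa(u)}\ge-\tau\log\frac1{2z_1}.\qquad∎$$

We record two further consequences of (3). A turn at level 0 increases $1/z$ by exactly $\gamma$. A turn at level $\frac12$ multiplies $z$ by a factor in $[1,e^\gamma]$.

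### A.5 Proof of Lemma 5

**Step 1: the excess dominates the variation of $\log z$.** Fix a toll node and put $d_t=\log(z_t/z_{t+1})$. Then $d_t\ge0$ at level 0 and $d_t\le0$ at level $\frac12$. Let $D_+$ and $D_-$ be the sums of $|d_t|$ over these two kinds of turns. Since $z_{T+1}\le z_1=\frac12$, we have $D_+\ge D_-$.

Because $\gamma\le1$, we have $\kappa(\frac12)=2(1-e^{-\gamma})\ge\frac54\gamma$. The first inequality in (8) now gives

$$\sum_t(z_t-\lambda_t)\ge\tau\left(D_+-\tfrac45D_-\right)\ge\frac\tau{10}\sum_t|d_t|. \tag{9}$$

**Step 2: using both levels forces variation.** Let $\ell\ge\tau\sqrt H$. Suppose that an interval contains at least $\ell/6$ turns at each level. There are three cases.

- If $z_t>H^{-1/4}$ on all its level-0 turns, then (7) gives $d_t\ge\gamma H^{-1/4}/2$ on each. Their sum is at least $H^{1/4}/12$.
- If $z_t<\frac14$ on all its level-$\frac12$ turns, then (7) gives $|d_t|\ge\gamma/4$ on each. Their sum is at least $\sqrt H/24$.
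- Otherwise the state is at most $H^{-1/4}$ on one turn and at least $\frac14$ on another. The variation of $\log z$ between them is at least $\log(H^{1/4}/4)$.

For $H\ge H_0$, every case gives $\sum|d_t|\ge\frac15\log H$ over the interval.

**Step 3: cutting $I_j$ into pieces.** Put $\ell=\ell_j$. Define the *minority count* of an interval as its length minus the number of plays of its most played action. Appending a turn raises this count by 0 or 1. We can therefore cut $I_j$ from the left into $q$ pieces of minority count exactly $\ell$, followed by a possibly empty remainder of smaller minority count.

Mark one most played action in each piece and in the remainder. At most $q+1$ actions are marked. The unmarked actions have fewer than $(q+1)\ell$ plays in total, so at most $q$ of them are played $\ell$ or more times. Hence $k_j\le2q+1$.

**Step 4: each piece affects a quarter of the toll nodes.** In each piece there are two disjoint sets of actions, each with at least $\ell/3$ plays. If the most played action has at least $\ell/3$ plays, take that action and its complement. Otherwise, collect actions until their total first reaches $\ell/3$. This total is below $2\ell/3$, so the complement also has at least $\ell/3$ plays.

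Choose $\omega$ uniformly. By symmetry, with probability at least $\frac12$, at least half of the plays of the first set are at level 0. Independently, with probability at least $\frac12$, at least half of the plays of the second set are at level $\frac12$. Thus Step 2 applies on this piece to at least a quarter of the toll nodes.

All pieces, over all $j$, are disjoint. Averaging (9) over $\omega$ gives

$$Q\ge\frac\tau{10}\cdot\frac14\cdot\frac{\log H}5\sum_j\frac{k_j-1}2.\qquad∎$$

### A.6 Proof of Lemma 6

In both constructions, half of the population consists of toll nodes, with equally many copies of each. Their average state is $\bar z_{\rm toll}$.

For part (c), we use a hybrid law $\mathbb P'$. Its mean rewards are those of $\nu_{a,j}$ while $a$ has had fewer than $9\ell_j$ earlier plays, and those of $\nu_0$ afterwards. The event $E_{a,j}$ is decided before this change takes effect, so $\mathbb P'(E_{a,j})=\mathbb P_{a,j}(E_{a,j})$. It suffices to compare $\mathbb P'$ with $\mathbb P_0$.

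**Construction for every $\sigma\ge0$.** The other half of the population consists of identical *probe nodes*, with average state $\bar z_{\rm probe}$.

In $\nu_0$, the probes always have level $\frac12$, and every action has reward $\frac12(1-\bar z_{\rm toll})$. All equilibrium rewards equal $\frac38$, so $\bar R=Q/2$. This gives (a).

In $\nu_{a,j}$, the probes have level 0 under $a$ and level $\frac12$ otherwise. The reward of action $a$ receives the additional term

$$\tfrac12(\delta_j-\bar z_{\rm probe})_+,\qquad \delta_j=\frac\tau{11\ell_j}.$$

Assumption 1 holds, and $x^*=\frac38+\delta_j/2$. The additional term is at most $\delta_j/2$ and is earned only when $a$ is played. Thus $\bar R\ge Q/2+\frac{\delta_j}2(T-T_a)$, which gives (b).

While $a$ has had at most $9\ell_j$ plays,

$$1/\bar z_{\rm probe}\le2+9\ell_j/\tau\le1/\delta_j.$$

The additional term then vanishes, so $\mathbb P'=\mathbb P_0$. This gives (c).

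**Construction with reward $1-\|z\|$.** For each pair $(a,j)$, create a group $G_{a,j}$ that forms a fraction $\mu_j=\lceil\tau\rceil/\ell_j$ of the population. These groups have total mass at most $4K/\sqrt H\le\frac12$. All fractions are rational, so a suitable $M$ realizes them. Any remaining nodes start at $\frac12$ and always have level $\frac12$.

The nodes of $G_{a,j}$ start at $\frac12e^{-10\ell_j/\tau}$. In $\nu_0$, they have level $\frac12$ under $a$ and level 0 under every other action. The instance $\nu_{a,j}$ differs only in that $G_{a,j}$ also has level 0 under $a$.

In each instance,

$$\bar R=\sum_t(x^*-x_{a_t}^*)+\frac1M\sum_i\sum_t\big(z_{i,t}-z_{a_t,i}^*\big).$$

The toll nodes contribute $Q/2\ge0$ to the second term. By Lemma 4, each of the $KJ$ groups contributes at least $-10\lceil\tau\rceil\ge-20\tau$. The remaining nodes contribute zero. The first term vanishes in $\nu_0$ and equals $\frac{\mu_j}2(T-T_a)$ in $\nu_{a,j}$. This proves (a) and (b).

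While $a$ has had at most $9\ell_j$ plays, the state of $G_{a,j}$ is at most $e^{-\ell_j/\tau}\le e^{-\sqrt H}$ in both instances. All other nodes behave identically in the two instances. For any action sequence, the mean rewards under $\mathbb P'$ and $\mathbb P_0$ therefore differ by at most $\mu_je^{-\sqrt H}$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')\le\frac{T\mu_j^2e^{-2\sqrt H}}{2\sigma^2}\le\frac{\mu_j^2}2.$$

By Pinsker's inequality, their total variation distance is at most $\mu_j/2\le H^{-1/2}\le\frac1{16}$. ∎

### A.7 Proof of Lemma 7

**(a)** We adapt the standard argument of [13]. Assume $\sigma>0$ and put $\Delta=\frac12\min\{1,\sigma\sqrt{K/T}\}$. In the reference instance, the node always has level $\frac12$. Choose $a$ with $\mathbb E_0[T_a]\le T/K$. In the alternative, lower its level under $a$ to $\frac12-\Delta$.

For a given action sequence, let $e_t=\frac12-z_t\in[0,\Delta]$ in the alternative. Lemma 4 gives $\sum_te_t\le\Delta T_a$. Hence the alternative has $\bar R=\sum_t(\Delta-e_t)\ge\Delta(T-T_a)$, and

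$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=\frac{\mathbb E_0\sum_te_t^2}{2\sigma^2}\le\frac{\Delta^2T}{2K\sigma^2}\le\frac18.$$

Pinsker's inequality gives $\mathbb E_a[T_a]\le T/K+T/4\le3T/4$. The expected regret is at least $\Delta T/4$.

**(b)** Put $t_0=\min\{T,\lfloor K\tau\rfloor\}$ and run the algorithm on pure noise. Some action $a$ has at most $\tau$ expected plays in the first $t_0$ turns. With probability at least $\frac12$, it has at most $2\tau$ plays in those turns.

Take one node with level 0 under $a$, level $\frac12$ otherwise, and reward $(\frac14-z)_+$. Then $x_t\le x^*=\frac14$ on every turn. As long as $a$ has had at most $2\tau$ plays, $1/z\le4$ and the mean reward is zero. With probability at least $\frac12$, the first $t_0$ mean rewards are therefore all zero. The expected regret is at least $t_0/8$. ∎

### A.8 Proof of Theorems 1 and 2

**Upper bound.** The expected regret never exceeds $T$, which settles the case $T<16K\tau$. Otherwise, sum Lemma 3 over the actions that are played. We have $\sum_a(N+T_a)\le2T$, and the turns $t_a$ are distinct. By the Cauchy–Schwarz inequality,

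$$R(T)=T(\varepsilon+Z)+\sum_t(\theta-y_t)\le35\varepsilon T+2TZ+\Big(K\sum_t\eta_t^2\Big)^{1/2}.$$

Lemma 2 and $\mathbb E[\eta_t^2]\le\sigma^2$ give $\mathbb E[R(T)]\le C\varepsilon T+\sigma\sqrt{KT}\le C\Psi$.

**Lower bound.** By Lemma 7(a), it remains to prove a lower bound of order

$$\min\left\{T,\ K\tau\,\frac{\log^2H}{\log\log H}\right\}.$$

For $H<H_0$, this follows from Lemma 7(b). For $H\ge H_0$, fix an algorithm and use the instances of Lemma 6.

Suppose first that $\mathbb P_0(E_{a,j})\ge\frac18$ for some $a$ and $j$. Then $\mathbb P_{a,j}(E_{a,j})\ge\frac1{16}$. On this event, $T-T_a\ge(K\Gamma-9)\ell_j$. The expected regret in $\nu_{a,j}$ is therefore at least

$$\frac{\tau(K\Gamma-9)}{352}-20KJ\tau\ge cK\tau\log^2H.$$

Otherwise $\mathbb P_0(E_{a,j})<\frac18$ for all $a$ and $j$. At most $K/8$ actions have more than $8\ell_j$ plays by turn $K\ell_j$. Every other action $a$ for which $E_{a,j}$ fails is played at least $\ell_j$ times in $I_j$. Hence $\mathbb E_0[k_j]\ge3K/4$, and $\mathbb E_0[k_j-1]\ge K/4$ because $K\ge2$. By Lemmas 5 and 6(a), the expected regret in $\nu_0$ is at least

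$$KJ\tau\left(\frac{\log H}{3200}-20\right)\ge cK\tau\,\frac{\log^2H}{\log\log H}.$$

This proves Theorem 1. Theorem 2 follows in the same way from Lemma 7(a) and the second construction of Lemma 6. ∎

### A.9 Proof of Proposition 1

Here $B=A/2$ has spectral radius $\sqrt{10}/2>1$. Substitution in (1) shows that the endemic equilibrium is $\frac12$ at the center and $\frac15$ at each leaf.

Raise the center to $\frac12+u$, where $0<u<\frac12$. The right side of (1) becomes $-2u$ at the center and $2u/5$ at each leaf. After an Euler step with $s=\gamma\Delta t\le\frac12$, the $\ell_1$ distance to equilibrium is

$$u(1-2s)+10\cdot\frac{2us}5=u(1+2s).\qquad∎$$

### A.10 Proof of Proposition 2

Call an isolated node *dormant* if it starts at $e^{-T}/4$ and has level 0 or $\frac12$ under each action. Its state is at most $\frac14$ throughout the horizon.

**(a)** Given an instance with Gaussian noise, fix an optimal action $a^*$. Add $M$ dormant nodes with level 0 under $a^*$ and level $\frac12$ otherwise. Write $p$ for their average state and use the reward

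$$\tfrac12f(a;z)+\tfrac12-\tfrac12\left(p-\tfrac14\right)_+.$$

The new instance satisfies Assumption 1, and every action other than $a^*$ has gap at least $\frac18$. During the horizon, its mean rewards are $(x_t+1)/2$.

An agent facing the original instance can simulate the new one without knowing $a^*$, by adding independent $\mathcal N(0,3\sigma^2/4)$ noise to $(y_t+1)/2$. Its expected regret is twice that of the simulated algorithm. The lower bound thus transfers with a loss of a factor of two.

**(b)** Take one dormant node with level $\frac12$ under every action and reward $f(a;z)=z$. Then $x^*=\frac12$, while $x_t\le\frac14$ for all $t\le T$.

**(c)** For every action, take the directed path with $B_{i,i-1}=2$ and all other entries zero. By induction along the path, every node tends to zero, so $x^*=1$.

Start all nodes at $\frac12$ and put $e_i=\frac12-z_i$. By comparison, $e_i\in[0,\frac12]$. For $i\ge2$,

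$$\tau\dot e_i=e_{i-1}-2e_i(1-e_{i-1})\le e_{i-1}.$$

Induction gives $e_i(t)\le t^{i-1}/(i-1)!$, so $\sum_ie_i(t)\le\exp(T)$ for $t\le T$. If $M\ge4\exp(T)$, the infected fraction stays at least $\frac14$ throughout the horizon. Every algorithm then has expected regret at least $T/4$. ∎
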